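# On Matching Supply to Demand with Shapley Reward Sharing in Gaussian Process Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shapley rewards are expected to draw data providers toward the places that consumers ask about. We determine when they do so in the right proportions. In our model, each of $m$ providers freely chooses one location in a compact region and observes a Gaussian process with noise variance $\eta>0$. The process has unit variance and a continuous covariance, and no two locations are perfectly correlated. A coalition is valued by a *tariff* $u(v)$ on the posterior variance $v$, averaged over the demand. We prove that under the tariff $-\log(v+\eta)$, the distribution of providers converges to the demand in every coarse correlated equilibrium, whatever the covariance. For the Gaussian kernel in dimension $d$, the expected squared kernel discrepancy is $O(\log^{d+1}m/m)$, which is tight up to logarithmic factors. Up to scale and shift, no other continuously differentiable tariff with negative derivative matches supply to demand in all such markets. In particular, variance reduction does not.

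**Index Terms**—Data Marketplace, Shapley Value, Gaussian Process, Location Game.

## 1 Introduction

Mobile data markets sell inferences drawn from many readings. In the ARETE market of Zheng *et al.* [1], a vendor fits a Gaussian process to crowd-sensed data, sells posterior distributions at requested accuracies, and shares revenue with the providers through the Shapley value [2]. Their evaluation holds the providers fixed, and finds higher rewards where sensors are sparse and where queries are frequent. They infer that the rewards will steer providers toward those areas. But each move changes everybody's reward. *Once all providers have responded, where are they?*

This question poses three challenges. The first is that readings are pooled. Supply is known to follow demand in location games where each consumer goes to the nearest seller [3], [4], [5]. Here every reading serves every consumer, and a location can be predicted well although nobody visits it.

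The second challenge is that variance reduction is not submodular in general [6]. Readings can complement each other, so the usual bounds on selfish behavior [7] do not apply.

The last challenge is that equilibria may be numerous, asymmetric or correlated. A vendor needs a guarantee that covers all of them.

In this paper, we show that the answer depends on how accuracy is paid for. We assume a continuous unit-variance process with no perfectly correlated locations, one noisy reading per provider, and no cost of moving. Every coalition is credited with all the accuracy it can deliver. ARETE credits only coalitions containing a set chosen by its greedy algorithm, and we do not analyze that pruned game. Our contributions are the following.

- First, with equal noise variances $\eta$, the tariff $-\log(v+\eta)$ makes supply converge to demand in all equilibria, at an explicit rate (Theorem 1).
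- Second, among $C^1$ tariffs with negative derivative, only this one does so, up to scale and shift. Gaussian kernels and two-point demands already exclude the others (Theorem 2).
- Third, under every such tariff the equilibrium worth tends to the optimum, without submodularity (Theorem 3). For finitely many noise levels, a mixture of logarithms makes each class of providers match the demand separately (Theorem 4).
- Finally, on finitely many sites with an invertible covariance, we compute the limiting loss of accuracy caused by matching, and remove it by reweighting the demand (Theorem 5).

Section 2 sets up the model. Section 3 analyzes the logarithmic tariff, and Section 4 proves its uniqueness. Section 5 treats other tariffs and unequal sensors, and Section 6 evaluates the bounds analytically. Sections 7 and 8 discuss related work and conclude.

## 2 Preliminaries

### 2.1 System Model

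**Statistical Model:** The region $\Theta$ is a compact metric space. It carries a Gaussian process with a continuous covariance $K$ such that $K(x,x)=1$ and $|K(x,y)|<1$ for $x\ne y$. A reading equals the value of the process plus independent Gaussian noise of variance $\eta>0$.

For a finite multiset $S$ of reading locations, let $K_S$ be the posterior covariance and $v_S(y)=K_S(y,y)$. A further reading at $x$ gives

$$K_{S+x}(y,z)=K_S(y,z)-\frac{K_S(y,x)K_S(x,z)}{v_S(x)+\eta}.\tag{1}$$

Write $K(x,y)=\langle\psi_x,\psi_y\rangle$ for a continuous map $\psi$ into a separable Hilbert space. Then $K_S(x,y)=\langle\psi_x,C_S\psi_y\rangle$, where

$$C_S=\Big(I+\eta^{-1}\sum_{s\in S}\psi_s\otimes\psi_s\Big)^{-1},\qquad (1+|S|/\eta)^{-1}I\preceq C_S\preceq I .$$

Put $M_\nu=\int\psi_x\otimes\psi_x\,d\nu(x)$. Our rates use a relaxed form of the maximum information gain [8],

$$\Gamma_m=\sup_\nu\tfrac12\log\det\big(I+\tfrac m\eta M_\nu\big),$$

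where $\nu$ ranges over probability measures. Suppose that every $\psi_x$ is within squared distance $\varepsilon$ of one $R$-dimensional subspace. Then the eigenvalues of $M_\nu$ are at most 1, and those after the first $R$ sum to at most $\varepsilon$. Hence

$$\Gamma_m\le \tfrac R2\log(1+m/\eta)+m\varepsilon/(2\eta).\tag{2}$$

By compactness, some finite $R$ works for each $\varepsilon>0$, so $\Gamma_m=o(m)$.

**Data Consumers:** The *demand* $\mu$ is a probability measure on $\Theta$, the distribution of queried locations. A *tariff* is a $C^1$ function $u:[0,1]\to\mathbb R$ with $u'<0$. The worth of a coalition with locations $S$ is

$$W(S)=\int\big[u(v_S(y))-u(1)\big]\,d\mu(y).$$

This is the total reward of the versions that the coalition can generate, when accuracy thresholds carry reward with density $-u'$ at every location. The tariff $u(v)=-v$ gives variance reduction.

**Data Providers:** Provider $i\in\{1,\dots,m\}$ chooses $a_i\in\Theta$. The *supply* $\rho$ is the empirical distribution of $a=(a_1,\dots,a_m)$. The gain at $y$ from a reading at $x$ is

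$$G_S(x,y)=u(v_{S+x}(y))-u(v_S(y))\ge0 .$$

A measure in place of an argument means integration in that argument. Provider $i$ receives her Shapley value $\phi_i(a)=\mathbf E\,G_{P_i}(a_i,\mu)$, where $P_i$ holds the locations of her predecessors in a uniformly random order. These rewards sum to $W(a)$.

Throughout, $b_1,\dots,b_m$ are the locations in a uniformly random order drawn independently of $a$, and $S_k=\{b_1,\dots,b_k\}$.

### 2.2 Problem Formulation

**Definition 1** ($\delta$-Equilibrium). *A random profile $a$ is a $\delta$-equilibrium if*

$$\sum_{i=1}^m\ \sup_{x\in\Theta}\big(\mathbf E\,\phi_i(x,a_{-i})-\mathbf E\,\phi_i(a)\big)^+\le\delta .$$

An *equilibrium* is a 0-equilibrium, that is, a coarse correlated equilibrium. This includes pure and mixed Nash equilibria. If providers learn with average regret at most $\varepsilon$ each, their empirical play is an $m\varepsilon$-equilibrium.

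**Definition 2** (Matching). *A sequence of random profiles with $m\to\infty$ matches the demand if $\rho\to\mu$ in probability, in the weak topology.*

Our problem is to find all tariffs whose equilibria always match the demand.

## 3 Logarithmic Reward Sharing

In this section, $u(v)=-\frac12\log(v+\eta)$, and we write $J_S$ for $G_S$. Define

$$h_S(y)=\tfrac12\log\big(1+v_S(y)/\eta\big),\qquad h=\tfrac12\log(1+1/\eta),\qquad \lambda=(1+\eta)h .$$

Then $W(S)=h-h_S(\mu)$ and $J_S(x,y)=h_S(y)-h_{S+x}(y)$.

### 3.1 Design Rationale

The gain $J_S(x,y)$ is the conditional mutual information between fresh readings at $x$ and $y$. It is therefore symmetric, and for a Gaussian process it is also a positive semidefinite kernel.

We compare three sums along the random order. The sum of $J(\rho,\mu)$ is what the providers earn, and it telescopes to about $h$. The sum of $J(\rho,\rho)$ also telescopes to about $h$. The sum of $J(\mu,\mu)$ totals what each provider would earn by moving alone to a randomly chosen queried location, so in equilibrium it is at most $h$. The sum of the squares $J(\mu-\rho,\mu-\rho)$ is thus at most about $h-2h+h=0$.

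### 3.2 Mechanism

The vendor need not compute Shapley values. One sampled order, as in [9], is enough.

> **Algorithm 1: Logarithmic Reward Sharing**
> 1. After the locations are chosen, draw a uniformly random order, and set $S=\varnothing$.
> 2. For each provider $i$ in that order, pay $J_S(a_i,\mu)$, and add $a_i$ to $S$ using (1).

The payments are nonnegative, sum to $W(a)$, and have expectations $\phi_i(a)$. Risk-neutral providers therefore face exactly our game. If $\mu$ has $n$ atoms and no other mass, the algorithm takes $O(m(m+n)^2)$ operations.

### 3.3 Analysis

The first lemma holds for every tariff. Its existence claim is the potential argument of Hart and Mas-Colell [10].

**Lemma 1.** *A pure Nash equilibrium exists. Moreover, every $\delta$-equilibrium satisfies*

$$\sum_{k=0}^{m-1}\mathbf E\,G_{S_k}(x,\mu)\le u(0)-u(1)+\delta\qquad\text{for all }x\in\Theta .\tag{3}$$

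*Proof.* Let $P(a)=\sum_{I\ne\varnothing}\frac{(|I|-1)!\,(m-|I|)!}{m!}W(a_I)$, summed over sets of providers. By Shapley's formula, $\phi_i(a)-P(a)$ does not depend on $a_i$. So a maximizer of the continuous function $P$ on $\Theta^m$ is a pure equilibrium.

Moving provider $i$ does not affect her predecessors, and the provider in position $k+1$ has predecessors $S_k$. The left side of (3) therefore equals $\sum_i\mathbf E\,\phi_i(x,a_{-i})$. This is at most $\mathbf E\,W(a)+\delta\le u(0)-u(1)+\delta$. □

For a fixed $S$ and a finite signed measure $\nu$, let

$$\xi_x=\frac{C_S^{1/2}\psi_x}{\sqrt{v_S(x)+\eta}},\qquad B_S(\nu)=\int\xi_x\otimes\xi_x\,d\nu(x).$$

**Lemma 2.** *The kernel $J_S$ is symmetric, and $J_S(\nu,\nu)\ge\frac12\|B_S(\nu)\|_{HS}^2$. The discrepancy $\|\nu\|=J_\varnothing(\nu,\nu)^{1/2}$ is a norm, and it metrizes weak convergence of probability measures.*

*Proof.* By (1), $J_S(x,y)=-\frac12\log(1-\langle\xi_x,\xi_y\rangle^2)$. Since $\|\xi_x\|^2\le1/(1+\eta)$, its power series converges uniformly, and

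$$J_S(\nu,\nu)=\sum_{j\ge1}\frac1{2j}\Big\|\int\xi_x^{\otimes2j}\,d\nu(x)\Big\|^2 .$$

The first term gives the inequality.

Now take $S=\varnothing$ and suppose $\|\nu\|=0$. Then $\nu$ annihilates every product of a positive even number of functions $x\mapsto\langle\xi_x,w\rangle$. These products span an algebra. It vanishes nowhere and separates points, because the vectors $\xi_x$ are nonzero and distinct up to sign. By the Stone–Weierstrass theorem, $\nu=0$. The last claim follows because $J_\varnothing$ is continuous and the probability measures form a weakly compact set. □

Let $\rho_k$ be the empirical distribution of $b_{k+1},\dots,b_m$, so that $\rho_0=\rho$. Put

$$e_k=\mathbf E\,h_{S_k}(\mu),\qquad g_k=\mathbf E\,h_{S_k}(\rho_k)=\mathbf E\,h_{S_k}(b_{k+1}),\qquad D_k=\mathbf E\,J_{S_k}(\mu-\rho_k,\mu-\rho_k).$$

Here $e_0=g_0=h$, the sequence $e_k$ is nonincreasing, and $D_k\ge0$. The matrix determinant lemma gives

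$$\sum_{k=0}^{m-1}g_k=\mathbf E\,\tfrac12\log\det\big(I+\tfrac m\eta M_\rho\big)\le\Gamma_m .\tag{4}$$

**Lemma 3.** *In a $\delta$-equilibrium, for $1\le p\le m-1$,*

$$\sum_{k<p}D_k\le\delta+2e_p+\frac{\Gamma_m}{m-p+1}.$$

*Proof.* We expand $D_k$ by symmetry and bound the three resulting sums. Integrating (3) against $\mu$ and dropping nonnegative terms gives

$$\sum_{k<p}\mathbf E\,J_{S_k}(\mu,\mu)\le h+\delta .$$

Given $a$ and the first $k$ providers, $b_{k+1}$ has law $\rho_k$. Hence $\mathbf E\,J_{S_k}(\rho_k,\mu)=e_k-e_{k+1}$, and these terms sum to $h-e_p$.

Two independent draws from the remaining providers coincide with probability $1/(m-k)$. Otherwise they are distributed as the next two providers. By exchangeability, $\mathbf E\,J_{S_k}(b_{k+1},b_{k+2})=g_k-g_{k+1}$. Also $J_S(x,x)\le h_S(x)$. Therefore

$$\mathbf E\,J_{S_k}(\rho_k,\rho_k)\le\frac{m-k-1}{m-k}(g_k-g_{k+1})+\frac{g_k}{m-k}=g_k-g_{k+1}+\frac{g_{k+1}}{m-k}.$$

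By (4), these terms sum to at most $h+\Gamma_m/(m-p+1)$. Combining the three sums proves the lemma. □

It remains to control $e_p$, which would be large if the providers neglected part of the demand. The next lemma bounds it by the discrepancies themselves.

**Lemma 4.** *For every $S$ and every probability measure $\nu$,*

$$h_S(\mu)\le\lambda\Big(2h_S(\nu)+\sqrt{6\Gamma_m\,J_S(\mu-\nu,\mu-\nu)}+3\Gamma_m/m\Big).$$

*Moreover, $\lambda\ge\frac12$.*

*Proof.* With $t=v_S(x)/\eta\in[0,1/\eta]$, we have $\|\xi_x\|^2=t/(1+t)$. On this interval, $(1+t)\log(1+t)/t$ increases from $1$ to $2\lambda$. Thus $\lambda\ge\frac12$, and

$$h_S(\mu)\le\lambda\operatorname{tr}B_S(\mu),\qquad \operatorname{tr}B_S(\nu)\le2h_S(\nu).$$

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $M_\mu$. Let $R$ be the number that exceed $\eta/m$, and put $T=\sum_{j>R}\omega_j/\eta$. Then

$$R+mT=\sum_j\min(1,m\omega_j/\eta)\le\sum_j\log_2(1+m\omega_j/\eta)\le3\Gamma_m .$$

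Since $B_S(\mu)\preceq\eta^{-1}C_S^{1/2}M_\mu C_S^{1/2}$ and $C_S\preceq I$, the $j$th eigenvalue of $B_S(\mu)$ is at most $\omega_j/\eta$. Let $\Pi$ project onto its top $R$ eigenvectors. By Cauchy–Schwarz,

$$\operatorname{tr}B_S(\mu)\le\operatorname{tr}\Pi B_S(\mu)+T\le\operatorname{tr}B_S(\nu)+\sqrt R\,\|B_S(\mu-\nu)\|_{HS}+T .$$

Lemma 2 completes the proof. □

We can now prove the main guarantee.

**Theorem 1.** *In the model of Section 2 with the logarithmic tariff, let $m\ge2$ and $\gamma=\Gamma_m/m$. Every $\delta$-equilibrium satisfies*

$$\mathbf E\,\|\rho-\mu\|^2\le2\delta+120\lambda^2\gamma,\qquad h-\mathbf E\,W(a)\le52\lambda^2\gamma+5\lambda\sqrt{\gamma\delta}.$$

*In particular, every sequence of $\delta_m$-equilibria with $\delta_m\to0$ matches the demand.*

*Proof.* Take $p=\lceil m/2\rceil$ and $D=\sum_{k<p}D_k$. Apply Lemma 4 with $S=S_k$ and $\nu=\rho_k$, take expectations, and average over $k<p$. The monotonicity of $e_k$, inequality (4) and Jensen's inequality give

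$$e_p\le\lambda\Big(2\Gamma_m/p+\sqrt{6\Gamma_mD/p}+3\gamma\Big)\le\lambda\big(7\gamma+\sqrt{12\gamma D}\big).\tag{5}$$

Substitute this into Lemma 3, and use $2\lambda\sqrt{12\gamma D}\le D/2+24\lambda^2\gamma$. Since $\lambda\ge\frac12$,

$$D\le2\delta+(4+28\lambda+48\lambda^2)\gamma\le2\delta+120\lambda^2\gamma .\tag{6}$$

The first bound follows from $\mathbf E\,\|\rho-\mu\|^2=D_0\le D$. The second follows from $h-\mathbf E\,W(a)=e_m\le e_p$ by inserting (6) into (5). Finally, $\gamma\to0$ by (2), so Lemma 2 gives matching. □

## 4 Uniqueness of the Tariff

When the sites are independent, the providers at each site share a fixed pot, and the shape of $u$ hardly matters. We now show that correlation singles out the logarithm.

**Theorem 2.** *Fix $\eta>0$, a compact set $\Theta\subset\mathbb R^d$, and distinct points $x,y\in\Theta$. For a $C^1$ tariff $u$ with $u'<0$, the following are equivalent.*

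1. *$u(v)=\alpha-\beta\log(v+\eta)$ for some $\alpha$ and some $\beta>0$.*
2. *For every covariance as in Section 2 and every demand, every sequence of equilibria with $m\to\infty$ matches the demand.*
3. *For every Gaussian kernel $K(z,z')=e^{-|z-z'|^2/(2\ell^2)}$, $\ell>0$, and every demand with support $\{x,y\}$, some sequence of equilibria matches the demand.*

*Proof.* Theorem 1 shows that 1 implies 2, and Lemma 1 shows that 2 implies 3. Assume 3. As $\ell$ varies, $c=K(x,y)$ takes every value in $(0,1)$.

▷ *Step 1: the two sites must help each other equally.* Give $x$ demand $\varepsilon\in(0,1)$ and $y$ demand $1-\varepsilon$. Let $U_k$ consist of $k$ independent draws from $\mu$, and put

$$A_{zz'}=\sum_{k\ge0}\mathbf E\,G_{U_k}(z,z')\qquad(z,z'\in\{x,y\}).$$

Since $v_{U_k}(z)\to0$ almost surely, telescoping gives

$$\varepsilon A_{xz}+(1-\varepsilon)A_{yz}=u(0)-u(1).\tag{7}$$

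In particular, all four sums are finite.

Sampling $k$ providers with and without replacement differ by at most $k^2/m$ in total variation. Along a matching sequence, $S_k$ therefore converges in law to $U_k$. The gains are nonnegative, bounded and continuous in the locations. So (3) and Fatou's lemma give

$$\varepsilon A_{zx}+(1-\varepsilon)A_{zy}\le u(0)-u(1).\tag{8}$$

Comparing (7) with (8) at $z=x$ gives $A_{xy}\le A_{yx}$. Comparing them at $z=y$ gives the reverse inequality. Thus $A_{xy}=A_{yx}$.

▷ *Step 2: let the demand at $x$ vanish.* Suppose that $S$ has $k_x$ readings at $x$ and $k_y$ at $y$, with $k_x+k_y=k$. Inverting the $2\times2$ precision matrix gives

$$0<K_S(x,y)=\frac{c}{1+k/\eta+(1-c^2)k_xk_y/\eta^2}\le\frac1{1+k/\eta}.$$

By (1), both $G_S(x,y)$ and $G_S(y,x)$ are $O((k+1)^{-2})$, uniformly in $S$. We may therefore let $\varepsilon\to0$ term by term in $A_{xy}=A_{yx}$. In the limit, $U_k$ consists of $k$ readings at $y$.

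Put $w=1-c^2$. As an observation of the process at $y$, a reading at $x$ has precision $(1-w)/(w+\eta)$. After $k$ readings at $y$ and one at $x$, the variance at $y$ is thus

$$\theta_k(w)=\Big(\frac k\eta+\frac{1+\eta}{w+\eta}\Big)^{-1}.$$

Without the reading at $x$, it is $\theta_k(1)$. Readings at $y$ alone lower the variance at $x$ from $1$ toward $w$, so the other sum telescopes. We obtain

$$\sum_{k\ge0}\big[u(\theta_k(w))-u(\theta_k(1))\big]=u(w)-u(1),\qquad 0<w<1.\tag{9}$$

▷ *Step 3: solve the functional equation.* We have $\theta_k'=\theta_k^2(1+\eta)/(w+\eta)^2=O((k+1)^{-2})$ uniformly on $[0,1]$. So (9) can be differentiated term by term, and the result extends to $[0,1]$ by continuity.

Let $f(v)=-(v+\eta)u'(v)$. The identity $1/\theta_{k+1}=1/\theta_k+1/\eta$ gives $\theta_k+\eta=\eta\theta_k/\theta_{k+1}$ and $\theta_k\theta_{k+1}/\eta=\theta_k-\theta_{k+1}$. The derivative of (9) becomes

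$$f(w)=\sum_{k\ge0}\frac{\theta_k(w)-\theta_{k+1}(w)}{\theta_0(w)}\,f(\theta_k(w)).$$

The weights are positive and sum to one. If $f$ attains its maximum at $w$, it therefore also attains it at $\theta_0(w)=(w+\eta)/(1+\eta)$. The iterates of this map converge to $1$, so $\max f=f(1)$. The same argument gives $\min f=f(1)$. Hence $f$ is a positive constant, which is statement 1. □

Equation (9) is an invariant-measure equation of the kind that arises for backward continued fractions [11].

## 5 Adaption to Other Settings

### 5.1 Other Tariffs

Other tariffs distort the supply, but they still recover almost all of the worth.

**Theorem 3.** *Fix $K$, $\eta$ and a tariff $u$ as in Section 2.*

1. *Every equilibrium has $\mathbf E\,W(a)\ge u(0)-u(1)-O(\sqrt{\Gamma_m/m})$. Hence the price of anarchy for $W$ tends to one.*
2. *For variance reduction, every sequence of equilibria has $\limsup_{m\to\infty}\mathbf E\,\|M_\rho-M_\mu\|_{HS}\le5/\sqrt\eta$.*

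The norm in part 2 is the maximum mean discrepancy [12] for the kernel $K^2$, and it does not depend on $\eta$. In this norm, variance reduction nearly matches the demand when the sensors are weak.

*Proof.* Let $f(v)=-(v+\eta)u'(v)$ and $\kappa=\max f/\min f$. Integrating $-u'$ gives

$$2(\min f)\,J_S\le G_S\le2(\max f)\,J_S .$$

In an equilibrium for $u$, no deviation can therefore raise a provider's expected logarithmic reward by a factor above $\kappa$. These rewards sum to at most $h$, so the profile is a $(\kappa-1)h$-equilibrium for the logarithmic tariff. Also $u(0)-u(1)-\mathbf E\,W(a)\le2(\max f)\,e_m$. Theorem 1 gives part 1, since no profile is worth more than $u(0)-u(1)$.

For part 2, assume $\eta\ge1$, as the norm never exceeds 2. Here $\kappa=1+1/\eta$ and $h\le1/(2\eta)$, so (6) gives $D\le\eta^{-2}+o(1)$. For large $m$, choose an integer $k\in[0,\eta]$ with $D_k\le D/\eta$. Put $\nu=\mu-\rho_k$ and

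$$F=\int\frac{\psi_x\otimes\psi_x}{v_{S_k}(x)+\eta}\,d\nu(x).$$

We have $B_{S_k}(\nu)=C_{S_k}^{1/2}FC_{S_k}^{1/2}$ and $C_{S_k}\succeq I/2$. Lemma 2 then gives $\|F\|_{HS}^2\le8J_{S_k}(\nu,\nu)$. Furthermore, $\|M_\nu-\eta F\|_{HS}\le2/\eta$ and $\|M_{\rho_k}-M_\rho\|_{HS}\le2k/m$. Thus

$$\mathbf E\,\|M_\rho-M_\mu\|_{HS}\le\eta\sqrt{8D/\eta}+2/\eta+o(1)\le(\sqrt8+2)/\sqrt\eta+o(1).\qquad\square$$

### 5.2 Providers of Different Quality

Suppose that the providers belong to finitely many classes with distinct noise variances $\eta_t>0$. The fraction in class $t$ tends to $\pi_t>0$. A provider chooses her location, but not her class.

**Theorem 4.** *Under the tariff $u(v)=-\frac12\sum_t\pi_t\log(v+\eta_t)$, in every sequence of $\delta_m$-equilibria with $\delta_m\to0$, each class matches the demand on its own.*

*Proof.* Regard a reading as a pair $z=(x,t)$. Define $C_S$, $h_S(z)$, $\xi_z$ and $J_S(z,z')$ using the noise variance of each pair. For $S=\varnothing$, the vectors $\xi_z$ are still distinct up to sign, so Lemma 2 holds on pairs. Put $\tilde\mu=\mu\otimes\pi$. The marginal contribution of $z$ is $J_S(z,\tilde\mu)$, and $u(0)-u(1)=h_\varnothing(\tilde\mu)=:\bar h$.

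By compactness, it suffices to consider a subsequence along which the empirical distribution of pairs converges in law to a random measure $\tilde\rho$. Its class marginal is $\pi$. Given $\tilde\rho$, let $U_k$ be the first $k$ of a sequence of independent draws from it.

Sum the inequalities for the deviations in which one provider keeps her class and moves to a location drawn from $\mu$. In the limit, the class of the provider in position $k+1$ has law $\pi$ and is independent of her predecessors. Fatou's lemma gives

$$\sum_{k\ge0}\mathbf E\,J_{U_k}(\tilde\mu,\tilde\mu)\le\bar h .\tag{10}$$

The operators $C_{U_k}$ decrease strongly to a limit, so $K_{U_k}$ converges pointwise to a continuous kernel $K_\infty$. Since $J_S\ge K_S^2/(2(1+\max_t\eta_t)^2)$, inequality (10) forces $\iint K_\infty^2\,d\mu\,d\mu=0$ almost surely. By continuity, $K_\infty(x,x)=0$ on the support of $\mu$. Hence $\mathbf E\,h_{U_k}(\tilde\mu)\to0$, and telescoping gives

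$$\sum_k\mathbf E\,J_{U_k}(\tilde\rho,\tilde\mu)=\bar h,\qquad \sum_k\mathbf E\,J_{U_k}(\tilde\rho,\tilde\rho)\le\mathbf E\,h_\varnothing(\tilde\rho)=\bar h .$$

Together with (10), this yields $\sum_k\mathbf E\,J_{U_k}(\tilde\mu-\tilde\rho,\tilde\mu-\tilde\rho)\le0$. Every term is nonnegative, and the term $k=0$ gives $\tilde\rho=\tilde\mu$ almost surely. □

## 6 Analytical Evaluation

### 6.1 Rate for the Gaussian Kernel

The evaluation in [1] uses the Gaussian kernel. On a compact subset of $\mathbb R^d$, it has the features $e^{-|x|^2/(2\ell^2)}(x/\ell)^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. At most $t^d$ features have degree below $t$, and the others have total squared norm at most $(|x|^2/\ell^2)^t/t!$. Taking $t=\lceil\log m\rceil$ in (2) gives $\Gamma_m=O(\log^{d+1}m)$. By Theorem 1, every equilibrium has

$$\mathbf E\,\|\rho-\mu\|^2=O(\log^{d+1}m/m).$$

Only the logarithmic factor can be improved for the class of all equilibria. Let $\Theta$ be a circle in the plane, with uniform demand. By rotation invariance, independent uniform locations form a Nash equilibrium. Its expected squared discrepancy is $(J_\varnothing(x,x)-J_\varnothing(\mu,\mu))/m$, and the numerator is a positive constant.

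### 6.2 The Cost of Matching

Theorem 1 also lets the vendor induce any limiting supply $\nu$: she computes the rewards with $\nu$ in place of $\mu$. This is useful because a planner would not place sensors in proportion to demand.

**Theorem 5.** *Let $\Theta=\{1,\dots,n\}$, let $K$ be invertible, and let $\mu$ and $\nu$ have full support. Write $L(a)=\sum_j\mu_jv_a(j)$ for the consumers' average posterior variance. If logarithmic rewards are computed against $\nu$, then every sequence of pure equilibria satisfies*

$$\lim_{m\to\infty}\frac{L(a)}{\min_{a'}L(a')}=\frac{\sum_j\mu_j/\nu_j}{\big(\sum_j\sqrt{\mu_j}\big)^2}.$$

*The limit is $n/(\sum_j\sqrt{\mu_j})^2$ for $\nu=\mu$, and $1$ for $\nu_j\propto\sqrt{\mu_j}$.*

*Proof.* Let $Q=K^{-1}$, and let $m_j$ providers choose site $j$. Then

$$\frac{\eta}{m_j+\eta Q_{jj}}\le v_a(j)\le\frac\eta{m_j+\eta}.$$

The lower bound conditions on the true values at all other sites, and the upper bound discards all readings elsewhere. Theorem 1 gives $m_j/m\to\nu_j$, so $mL(a)\to\eta\sum_j\mu_j/\nu_j$.

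By Cauchy–Schwarz, every profile has $L\ge\eta(\sum_j\sqrt{\mu_j})^2/(m+\eta\operatorname{tr}Q)$. Proportions $m_j\propto\sqrt{\mu_j}$ attain this bound asymptotically. □

The optimal proportions are the classical square-root allocation [13]. Selfish providers reach them without being assigned to sites.

## 7 Related Work

**Location Games:** The closest results concern games in which each consumer is won by the nearest player. Osborne and Pitchik [3] studied the convergence of symmetric mixed equilibria to the consumer distribution on an interval. Núñez and Scarsini [4] proved such convergence for finitely many locations. Frongillo *et al.* [5] recently obtained rate $O(1/m)$ for pure and symmetric mixed equilibria with finitely many ideal positions. Theorem 1 concerns pooled observations, and covers all coarse correlated equilibria and arbitrary demands on compact spaces.

Ben-Porat and Tennenholtz [14] introduced Shapley facility location games, proved that they have a potential, and bounded their price of anarchy. Vetta's factor of two [7] requires submodular welfare, which Theorem 3 does not. Summing deviation inequalities, as in Lemma 1, is the standard device of smoothness arguments [15].

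**Data Valuation:** The market, the accuracy versions and the suggestion that rewards steer providers come from [1]. Sim *et al.* [16] combined Shapley values with Bayesian information gain. Distributional and asymptotic Shapley values are studied in [17], [18]. These works value data whose distribution is given, whereas we determine the distribution that the payments induce.

**Information Kernels:** Kireeva and Mourrat [19] asked when the mutual information between two observations of a common signal is a positive semidefinite kernel, and showed that it can fail to be one. Lemma 2 is the elementary jointly Gaussian case. Their examples show that this step of our proof does not extend to arbitrary observation models.

## 8 Conclusion

We have determined when Shapley rewards make freely moving providers follow the demand in a unit-variance Gaussian process market. With a common noise variance $\eta$, the tariff $-\log(v+\eta)$ does so in all equilibria and for every covariance in our model. Up to scale and shift, it is the only $C^1$ tariff with negative derivative that does. A vendor can therefore choose the limiting distribution of her sensors by choosing the distribution against which she pays. Travel costs and the greedily pruned game of [1] remain open.
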